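# Can we compute the optimal coupling?

Claude

*Autonomous unpublished manuscript*

## Near-optimal transport in Gaussian space with linearly many queries

**Abstract.** Computing optimal transport from samples requires, in general, exponentially many samples in the dimension. Beigi, Etesami, Mahmoody and Najafi (2025) asked whether a given point can instead be transported at small or optimal cost in polynomial time. For a standard Gaussian conditioned on a set of measure $\varepsilon$, they attained Talagrand's worst-case bound $2\log(1/\varepsilon)$, but their coupling can exceed the optimum by an unbounded factor. We give an approximation scheme for the **optimal cost itself**. Both measures may be arbitrary reweightings of the Gaussian on $\mathbb R^d$ by $[0,1]$-valued functions of mean at least $\varepsilon$, with no smoothness or convexity. For every fixed $\eta>0$, our algorithm outputs a point with exactly the target law, at expected squared distance at most $W_2^2+\eta\log(e/\varepsilon)$. It makes $d\cdot\mathrm{poly}(1/\varepsilon)$ queries, and the linear dependence on $d$ is optimal. We also estimate $W_2^2$ with a number of queries **independent of the dimension**, and we evaluate the Brenier map from the Gaussian to any fixed accuracy.

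## 1 Introduction

Optimal transport is a basic tool for comparing distributions and moving samples between them. It is used to train generative flows (Tong et al., 2024), and the related task of moving a point a short distance into a prescribed set underlies general attacks on classifiers (Mahloujifar and Mahmoody, 2019). These applications rarely need the whole transport plan. They need a procedure that takes one point $X\sim\nu_0$ and returns a nearby point $Y\sim\nu_1$. Beigi et al. (2025) call this problem *algorithmic transport*, and ask for procedures of small or optimal cost that run in time polynomial in the dimension.

Their main application transports the standard Gaussian to its restriction to an arbitrary set, given a membership oracle. Their algorithm approximates the Knothe–Rosenblatt coupling, which fixes one coordinate at a time. This is enough to recover Talagrand's inequality, but it can pay a constant when the optimal cost is $O(d^{-2})$ (Section 5.1). The optimal coupling solves a global matching problem between two sets with no regularity, and polynomially many queries reveal almost none of either set. We therefore ask:

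> *Can a single point be transported at nearly optimal cost in time polynomial in the dimension?*

We answer yes for all bounded reweightings of the Gaussian. Our **main contributions** are:

1. We construct a transport with exact marginals and cost at most $W_2^2+\eta\log(e/\varepsilon)$, using $d\,(e/\varepsilon)^{O(\eta^{-6})}$ queries (Theorem 1).
2. We estimate $W_2^2$ to the same accuracy with $(e/\varepsilon)^{O(\eta^{-6})}$ queries in every dimension (Theorem 7).
3. We prove a dimension-free stability bound for Brenier maps from the Gaussian, so that our algorithm also evaluates the optimal map (Theorem 8).
4. We show through two examples that coordinate-by-coordinate algorithms cannot achieve our guarantee, and that the factor $d$ is necessary (Section 5).

## 2 Background on algorithmic transport

### 2.1 The oracle model

Let $\gamma=\mathcal N(0,I_d)$. We are given Borel functions $w_0,w_1:\mathbb R^d\to[0,1]$ and a number $\varepsilon\in(0,1]$, and we set

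$$
\nu_i=\frac{w_i\,\gamma}{Z_i},\qquad Z_i=\int w_i\,d\gamma\ge\varepsilon,\qquad L=\log(e/\varepsilon),\qquad W=W_2(\nu_0,\nu_1).
$$

A *query* evaluates $w_0$ or $w_1$ at one point. The constants $Z_i$ are unknown. The Gaussian setting of Beigi et al. is $w_0=1$ and $w_1=\mathbf 1_S$. Like them, we compute with real numbers. Elementary functions and scalar uniform, Gaussian and Poisson draws count as single operations.

A *transport* from $\mu_0$ to $\mu_1$ is a randomized algorithm whose output $Y$ has law exactly $\mu_1$ when its input $X$ has law $\mu_0$. Its *cost* is $\mathbb E|X-Y|^2$. A *coin* for a function $g:\mathbb R^d\to[0,1]$ is a procedure that, given $x$, uses fresh randomness to return heads with probability $g(x)$.

We write $H(\mu)=\mathrm{KL}(\mu\|\gamma)$ and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letter $C$ denotes a universal constant that may change between occurrences. Since $H(\nu_i)\le L$, Talagrand's inequality (Appendix A) gives $W^2\le 8L$.

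### 2.2 Bridges and Doob $h$-functions

The Ornstein–Uhlenbeck kernel $P_t(x,\cdot)=\mathcal N(e^{-t}x,(1-e^{-2t})I_d)$ is reversible for $\gamma$. Fix $T\in(0,1]$ and let $R(dx,dy)=\gamma(dx)P_T(x,dy)$.

**Bridge couplings.** For Borel $a,b:\mathbb R^d\to[0,1]$ with $Z=\int a(x)b(y)\,dR>0$, define

$$
\rho(dx,dy)=\frac{a(x)b(y)}{Z}R(dx,dy),\qquad \mathcal C=\mathrm{KL}(\rho\|R).\tag{1}
$$

We call $\rho$ a *bridge coupling* and denote its marginals by $\rho_0,\rho_1$.

**Doob $h$-functions.** Put $a_t=P_ta$ and $b_t=P_{T-t}b$. Reweighting the stationary Ornstein–Uhlenbeck process $(\xi_t)$ by $a(\xi_0)b(\xi_T)/Z$ gives a Markov process with time-$t$ law $a_tb_t\gamma/Z$. Its transition from time $t$ to time $t'>t$ is $b_{t'}(y)P_{t'-t}(x,dy)/b_t(x)$.

## 3 Related work

**Algorithmic transport and concentration.** Mahloujifar and Mahmoody (2019) and Etesami et al. (2020) find nearby points in large subsets of product spaces, without prescribing the output law. Beigi et al. (2025), the closest work to ours, prescribe it and attain the Knothe–Rosenblatt cost up to a small additive error. To our knowledge, no earlier polynomial-time algorithm approaches the optimal transport cost for arbitrary sets, even sets of Gaussian measure $1/2$.

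**Computational approaches to optimal transport.** Entropic regularization gives fast solvers for explicit finite problems (Cuturi, 2013). Our balancing step follows the pattern of dual ascent and rounding in Altschuler et al. (2017). Sample-based estimation of distances and maps suffers from the curse of dimensionality unless more structure is assumed (Niles-Weed and Rigollet, 2022; Hütter and Rigollet, 2021). Evaluating a global iteration by local recursion comes from sublinear graph algorithms (Parnas and Ron, 2007; Kapralov et al., 2020). Poisson thinning is a standard tool in exact simulation (Beskos et al., 2006).

**Theoretical results for bridges and flows.** The dynamic relation between entropic and quadratic transport is well known (Chen et al., 2016). Lemma 2 is a static form of estimates by Baradat and Monsaingeon (2020) and Monsaingeon et al. (2023), and we include a short proof. Our paths are stochastic interpolants (Albergo et al., 2025), and the resampling step is analogous to that of Song et al. (2021) with an exact posterior sample. Averaging path velocities to reduce cost is the principle of rectified flow (Liu et al., 2023); Tong et al. (2024) learn such a flow from an entropic coupling. Dandapanthula and Boffi (2026) use a martingale decomposition to show that the Monte Carlo noise in a guided flow vanishes with the step size. Lemma 3 uses that decomposition, with exact marginals taking the place of their Lipschitz assumption.

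## 4 Theoretical results

### 4.1 Transport at nearly optimal cost

**Theorem 1 (Near-optimal transport).** *For every $\eta\in(0,1]$, there is an algorithm that, given $d,\varepsilon,\eta$ and query access to $w_0,w_1$, transports $\nu_0$ to $\nu_1$ with*

$$
\mathbb E|X-Y|^2\le W_2^2(\nu_0,\nu_1)+\eta\log(e/\varepsilon).
$$

*In expectation it uses at most $dQ$ queries and $d^2Q$ operations, where $Q=(e/\varepsilon)^{C/\eta^6}$.*

For fixed $\eta$, the running time is polynomial in $d$ and $1/\varepsilon$. For fixed $\varepsilon$, any constant additive error needs only $O(d)$ queries. The next four subsections build the algorithm, and Appendix B.6 combines their estimates.

#### 4.1.1 The entropic bias is dimension-free

**Lemma 2 (Entropic cost).** *Any $\mu_0,\mu_1$ with $H(\mu_i)<\infty$ have a coupling $\rho^*$ such that*

$$
\mathrm{KL}(\rho^*\|R)\le \frac{W_2^2(\mu_0,\mu_1)}{4T}+H(\mu_0)+H(\mu_1).\tag{2}
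$$

*Consequently, every bridge coupling satisfies*

$$
4T\mathcal C\le W_2^2(\rho_0,\rho_1)+4T\big(H(\rho_0)+H(\rho_1)\big).\tag{3}
$$

The proof (Appendix B.1) joins two Gaussian transitions at the midpoint of an optimal coupling. It allows us to take $T$ of order $\eta$ in every dimension. However, a pair drawn from $\rho$ is then at squared distance of order $dT$, so we cannot use the bridge coupling itself.

#### 4.1.2 Resampling removes the noise

We join the endpoints of the bridge by a smooth random path. The algorithm follows the path briefly, discards it, and draws a new path conditioned on the current position.

**Lemma 3 (Resampled paths).** *Let $(J_\theta)_{0\le\theta\le\pi/2}$ be a random $C^2$ path with $\|J'_\theta\|,\|J''_\theta\|\le D$. Put $h=\pi/(2m)$ and $\theta_j=jh$. Let $X_0,\dots,X_m$ be a Markov chain in which $(X_j,X_{j+1})$ has the law of $(J_{\theta_j},J_{\theta_{j+1}})$. Then*

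$$
\|X_m-X_0\|\le h\sum_{j=1}^{m-1}\big\|\mathbb E[J'_{\theta_j}\mid J_{\theta_j}]\big\|+\frac{5D}{\sqrt m}.
$$

In our application $D$ is of order $\sqrt d$, and the mean velocity in the time variable $t$ is $\nabla\log b_t-\nabla\log a_t$. Its size is controlled by $\mathcal C$ alone, which gives the following result.

**Proposition 4 (Transport from coins).** *Suppose we have coins for $a$ and $b$.*

*(i) For every $m\ge1$, there is a transport from $\rho_0$ to $\rho_1$ with*

$$
\|X-Y\|\le 2\sqrt{T\mathcal C}+C\sqrt{(d+\mathcal C)/m}.
$$

*It flips each coin at most $m/Z$ times in expectation.*

*(ii) Let $Z'=\int a\,d\gamma\int b\,d\gamma>0$. There is a transport between the probability measures proportional to $a\gamma$ and $b\gamma$ with cost at most $C\log(e/Z')$. It flips each coin at most $d/Z'$ times in expectation.*

The proofs are in Appendices B.2 and B.3. By (3), part (i) is nearly optimal for the marginals of *any* bridge coupling. It remains to find coins for which those marginals are close to $\nu_0$ and $\nu_1$.

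#### 4.1.3 Poisson particles balance the marginals

For potentials $p_k,q_k$, starting from $p_0=q_0=0$, define

$$
\begin{aligned}
\Pi_k(dx,dy)&=e^{p_k(x)+q_k(y)}w_0(x)w_1(y)R(dx,dy),\\
A_k(x,dy)&=Z_0\,e^{p_k(x)+q_k(y)}w_1(y)P_T(x,dy),\\
B_k(y,dx)&=Z_1\,e^{p_k(x)+q_k(y)}w_0(x)P_T(y,dx).
\end{aligned}
$$

Thus $\Pi_k=\nu_0(dx)A_k(x,dy)=\nu_1(dy)B_k(y,dx)$. The *loads* $r_k(x)=A_k(x,\mathbb R^d)$ and $c_k(y)=B_k(y,\mathbb R^d)$ are the densities of its marginals relative to $\nu_0$ and $\nu_1$. We want both loads to equal one. We update one potential at a time, leaving the other unchanged:

$$
p_{k+1}=p_k+\frac{1-r_k}{2}\quad(k\text{ even}),\qquad
q_{k+1}=q_k+\frac{1-c_k}{2}\quad(k\text{ odd}).\tag{4}
$$

**Proposition 5 (Exact local balancing).** *The iteration (4) has the following properties.*

*(i) For every $k$, we have $0\le r_k,c_k\le2$ everywhere.*

*(ii) The error $E_k=\int|r_k-1|\,d\nu_0+\int|c_k-1|\,d\nu_1$ satisfies $E_K^2\le 96L/(TK)$ for every even $K\ge2$.*

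*(iii) For every $x$, a Poisson point process with intensity $A_k(x,\cdot)$ can be sampled exactly with at most $2\cdot6^k$ expected queries. The same holds for $B_k(y,\cdot)$.*

The proof is in Appendix B.4. The algorithm never computes a potential or a load. It obtains the factor $e^{-r_k(x)/2}$ as the probability that a thinned Poisson process is empty, so no estimation bias accumulates. For fixed accuracy, the recursion has depth $O(L)$ and constant branching. This is why the dependence on $1/\varepsilon$ is polynomial.

#### 4.1.4 Rounding makes the marginals exact

For an integer $N\ge1$, define

$$
\chi(r)=\mathbb E\frac{N}{\max(N,1+M)},\qquad M\sim\mathrm{Poisson}(Nr).
$$

This is a finite-particle version of $\min(1,1/r)$. We use it to remove excess mass:

$$
\widehat\Pi(dx,dy)=\chi(r_K(x))\,\chi(c_K(y))\,\Pi_K(dx,dy).
$$

Write its marginals as $\hat r\nu_0$ and $\hat c\nu_1$, and its total mass as $1-u$.

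**Lemma 6 (Rounding).** *Let $\delta\in(0,1/2]$, let $K$ be the least even integer that is at least $3456L/(T\delta^2)$, and let $N=\lceil576/\delta^2\rceil$. Then:*

*(i) We have $\hat r,\hat c\le1$ and $e^{-2N}\le u\le\delta$.*

*(ii) There are $a,b:\mathbb R^d\to[0,1]$ with $\widehat\Pi=e^{K/2}a(x)b(y)R$.*

*(iii) The functions $a,b,\hat r,\hat c$ have coins that use at most $e^{CK}$ expected queries at every point.*

The proof is in Appendix B.5. We can now state the algorithm.

> **Algorithm.** Set $T=\eta/C_0$ for a large universal constant $C_0$. Set $\delta=T^2/(5\log(e/T))$ and $m=\lceil d/T^3\rceil$. Given $X$, flip the coin $\hat r(X)$.
>
> - On heads, apply Proposition 4(i) with the functions $a,b$ of Lemma 6.
> - On tails, apply Proposition 4(ii) with the functions $w_0(1-\hat r)$ and $w_1(1-\hat c)$.

### 4.2 Estimating the distance

The dimension enters the query count only through the number of resampling steps. To estimate the optimal cost, we can omit those steps.

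**Theorem 7 (Dimension-free estimation).** *For every $\eta\in(0,1]$, one can estimate $W_2^2(\nu_0,\nu_1)$ within $\eta\log(e/\varepsilon)$, with probability at least $9/10$, using $(e/\varepsilon)^{C/\eta^6}$ expected queries.*

The proof (Appendix B.7) estimates $4T\mathcal C$ from coin flips. For example, the Wasserstein distance between the Gaussian restricted to two arbitrary sets of measure $1/2$ can be found to any fixed accuracy with a constant number of membership queries.

### 4.3 Evaluating the Brenier map

When $\nu_0=\gamma$, the optimal coupling is $(X,\nabla\varphi(X))$ for a convex function $\varphi$ (Brenier, 1991). Nearly optimal couplings are known to be close to this map when it is Lipschitz (Li and Nochetto, 2021). General stability bounds, such as those of Delalande and Mérigot (2023), have constants that depend on the dimension. Our maps may be discontinuous, but the density bound is enough.

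**Theorem 8 (Dimension-free stability).** *Let $\nu_0=\gamma$. If a coupling of $\gamma$ and $\nu_1$ satisfies $\mathbb E|X-Y|^2\le W^2+g$ with $g\in(0,1]$, then*

$$
\mathbb E|Y-\nabla\varphi(X)|\le7\sqrt L\,g^{1/4}.
$$

*Hence, for any $\zeta\in(0,1]$, the algorithm of Theorem 1 achieves $\mathbb E|Y-\nabla\varphi(X)|\le\zeta$ with $d\exp(\mathrm{poly}(L/\zeta))$ expected queries.*

The proof (Appendix B.8) uses the Monge–Ampère equation to bound the potential pointwise by a smoothed copy of itself.

## 5 Examples

In both examples $\nu_0=\gamma$, and $\nu_1$ is $\gamma$ conditioned on a set $S$ of measure $1/2$. The proofs are in Appendix B.9.

### 5.1 Parity: online transport is far from optimal

A transport is *online* if it outputs $Y_i$ after seeing only $X_1,\dots,X_i$. The algorithm of Beigi et al. (2025) is online.

**Proposition 9.** *For $S=\{x:\prod_i x_i>0\}$, we have $W^2\le2\pi/d^2$, while every online transport has cost at least $1/2$.*

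Without being told the structure of $S$, our algorithm achieves cost at most $2\pi/d^2+2\eta$.

### 5.2 Halfspaces: linearly many queries are necessary

**Proposition 10.** *Suppose an algorithm transports $\gamma$ to $\nu_1$ with cost at most $A$ for every halfspace $S=\{x:\langle v,x\rangle\ge0\}$. Then it makes at least $d/(3A)$ expected queries for some $v$.*

This follows from a standard information bound. For fixed $\varepsilon\le1/2$ and fixed accuracy, producing the coupling therefore takes $\Theta(d)$ queries, while estimating its cost takes $O(1)$.

## 6 Conclusion

We gave an approximation scheme for algorithmic optimal transport between bounded reweightings of the Gaussian. It balances an entropic coupling by local recursion and removes the noise by resampling. The same construction estimates the Wasserstein distance and evaluates the Brenier map.

**Limitations and future work.** The error is additive, and the running time is exponential in a power of $1/\eta$. The result establishes tractability in the dimension and is not a practical solver. We do not know whether polynomial dependence on $1/\eta$ is possible. Our proofs also use a Gaussian reference and the squared Euclidean cost; other references and costs are not covered.

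## A Further background

**Entropy inequalities.** For probability measures $\mu,\lambda$ and a $\mu$-integrable function $F$, the Gibbs variational inequality states that

$$
\int F\,d\mu\le\mathrm{KL}(\mu\|\lambda)+\log\int e^F\,d\lambda.\tag{5}
$$

Taking $F$ linear, and then $F=|x|^2/4$, gives

$$
\mathrm{KL}\big(\mu\|\mathcal N(z,\sigma^2I_d)\big)\ge\frac{|\mathrm{mean}(\mu)-z|^2}{2\sigma^2},\qquad
\int|x|^2\,d\mu\le4H(\mu)+2d.\tag{6}
$$

Talagrand (1996) proved that $W_2^2(\mu,\gamma)\le2H(\mu)$. The triangle inequality then gives

$$
W_2^2(\mu_0,\mu_1)\le8\max\{H(\mu_0),H(\mu_1)\}.\tag{7}
$$

**Gaussian identities.** For bounded $f$ and $t>0$, differentiating the kernel gives

$$
\nabla P_tf(x)=\frac{e^{-t}}{1-e^{-2t}}\int(y-e^{-t}x)f(y)\,P_t(x,dy).\tag{8}
$$

If $(U,V)\sim R$ and $G\sim\gamma$ is independent of them, set

$$
I_t=\frac{\sinh(T-t)}{\sinh T}U+\frac{\sinh t}{\sinh T}V+\sqrt{\frac{2\sinh t\,\sinh(T-t)}{\sinh T}}\;G.\tag{9}
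$$

By Gaussian conditioning, $(U,I_t,V)$ has the law of $(\xi_0,\xi_t,\xi_T)$ for each $t\in[0,T]$.

**The Monge–Ampère equation.** If $\varphi$ is convex and $\nabla\varphi$ pushes a Lebesgue density $f_0$ to a Lebesgue density $f_1$, then $f_0=f_1(\nabla\varphi)\det\nabla^2\varphi$ holds $f_0$-almost everywhere (McCann, 1997). Here $\nabla^2\varphi$ is the Alexandrov Hessian. Its trace is at most the distributional Laplacian of $\varphi$.

## B Omitted proofs

### B.1 Proof of Lemma 2

Let $(X,Y)$ be an optimal coupling of $\mu_0,\mu_1$, let $G\sim\gamma$ be independent of it, and set

$$
\Xi=e^{-T/2}\,\frac{X+Y}{2}+\sqrt{1-e^{-T}}\,G.
$$

Let $R'=\gamma(dx)P_{T/2}(x,dz)$. The chain rule and convexity of relative entropy give

$$
\mathrm{KL}(\mathrm{law}(X,\Xi)\|R')\le H(\mu_0)+\frac{\mathbb E|X-Y|^2}{8(e^T-1)}\le H(\mu_0)+\frac{W_2^2(\mu_0,\mu_1)}{8T}.
$$

The same bound holds for $(Y,\Xi)$ with $H(\mu_1)$.

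Construct $(X',\Xi,Y')$ with these two pair laws and with $X',Y'$ conditionally independent given $\Xi$. The reference triple $(\xi_0,\xi_{T/2},\xi_T)$ has the same conditional independence. Conditioning on the middle coordinate, the relative entropy between the triples equals

$$
\mathrm{KL}(\mathrm{law}(X,\Xi)\|R')+\mathrm{KL}(\mathrm{law}(Y,\Xi)\|R')-H(\mathrm{law}(\Xi)).
$$

Drop the last term and marginalize out $\Xi$. This proves (2) for $\rho^*=\mathrm{law}(X',Y')$.

For (3), apply (2) to $\rho_0,\rho_1$. Since $a\log a$ and $b\log b$ are bounded, $\log a$ and $\log b$ are integrable under these marginals. As $\rho$ and $\rho^*$ have the same marginals, (5) gives

$$
\mathcal C=\int\big(\log a(x)+\log b(y)\big)\,d\rho^*-\log Z\le\mathrm{KL}(\rho^*\|R).\qquad\square
$$

### B.2 Proof of Lemma 3

Let $\Delta_j=X_{j+1}-X_j$ and $\bar\Delta_j=\mathbb E[\Delta_j\mid X_j]$. By the Markov property, the vectors $\Delta_j-\bar\Delta_j$ are martingale differences. Since $\|\Delta_j\|\le hD$, their sum has norm at most $\sqrt m\,hD$.

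Taylor's formula and the assumed pair laws give

$$
\|\bar\Delta_j\|\le h\big\|\mathbb E[J'_{\theta_j}\mid J_{\theta_j}]\big\|+h^2D/2.
$$

For $j=0$, bound the first term by $hD$. The total additional error is at most $(\sqrt m\,h+mh^2/2+h)D\le5D/\sqrt m$. $\square$

### B.3 Proof of Proposition 4

**The path for (i).** Take $(U,V)\sim\rho$ in (9), with $G$ independent. Set $t(\theta)=T\sin^2\theta$ and $J_\theta=I_{t(\theta)}$. With $s(z)=\sinh(z)/z$, the three coefficients of $J_\theta$ are

$$
\cos^2\theta\,\frac{s(T\cos^2\theta)}{s(T)},\qquad
\sin^2\theta\,\frac{s(T\sin^2\theta)}{s(T)},\qquad
\sqrt{2T}\sin\theta\cos\theta\sqrt{\frac{s(T\sin^2\theta)\,s(T\cos^2\theta)}{s(T)}}.
$$

The function $s$ is smooth and positive on $[0,1]$. The first two $\theta$-derivatives of these coefficients are therefore bounded uniformly in $T\le1$. By (6) and $H(\rho_i)\le\mathcal C$, Lemma 3 applies with $D=C\sqrt{d+\mathcal C}$.

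**Exact simulation.** Given $I_t=x$, the endpoints are independent, with laws

$$
\frac{a(u)P_t(x,du)}{a_t(x)}\qquad\text{and}\qquad\frac{b(v)P_{T-t}(x,dv)}{b_t(x)}.\tag{10}
$$

At time $t_j=t(\theta_j)$, propose $U\sim P_{t_j}(X_j,\cdot)$ and $V\sim P_{T-t_j}(X_j,\cdot)$ until the coins $a(U)$ and $b(V)$ both show heads. For $j\ge1$, solve $I_{t_j}=X_j$ for $G$. For $j=0$, draw $G\sim\gamma$. Then set $X_{j+1}=I_{t_{j+1}}$.

This is the chain of Lemma 3, so $X_m\sim\rho_1$. A proposal succeeds with probability $(a_{t_j}b_{t_j})(X_j)$, and $X_j\sim a_{t_j}b_{t_j}\gamma/Z$. Each step therefore takes at most $1/Z$ proposals in expectation.

**The mean velocity.** For $0<t<T$, the derivative $\dot I_t$ is a linear combination, with scalar coefficients, of

$$
I_t,\qquad U-e^{-t}I_t,\qquad V-e^{-(T-t)}I_t.
$$

We may find the coefficients under the reference law $(U,V)\sim R$, where these three vectors are independent. There, the coordinatewise covariances of $\dot I_t$ with $I_t$, $U$ and $V$ are $0$, $-e^{-t}$ and $e^{-(T-t)}$. Hence

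$$
\dot I_t=\frac{e^{-(T-t)}}{1-e^{-2(T-t)}}\big(V-e^{-(T-t)}I_t\big)-\frac{e^{-t}}{1-e^{-2t}}\big(U-e^{-t}I_t\big).
$$

This algebraic identity also holds under $\rho$. By (8) and (10),

$$
\mathbb E[\dot I_t\mid I_t]=\nabla\log b_t(I_t)-\nabla\log a_t(I_t).\tag{11}
$$

**The entropy bound.** Let $\ell_j=t_{j+1}-t_j$. Consider the reweighted Markov process of Section 2.2 at the times $t_j$. Its relative entropy with respect to the stationary process is $\mathcal C$, and its time-$t_j$ law is that of $X_j$.

By (8), its transition from $x$ shifts the mean of $P_{\ell_j}(x,\cdot)$ by $e^{\ell_j}(1-e^{-2\ell_j})\nabla\log b_{t_j}(x)$. By (6), this transition has relative entropy at least

$$
\tfrac12(e^{2\ell_j}-1)|\nabla\log b_{t_j}(x)|^2\ge\ell_j|\nabla\log b_{t_j}(x)|^2.
$$

The chain rule, applied forward and then backward in time, gives

$$
\sum_{j=1}^{m-1}\ell_j\|\nabla\log b_{t_j}(X_j)\|^2\le\mathcal C,\qquad
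\sum_{j=1}^{m-1}\ell_{j-1}\|\nabla\log a_{t_j}(X_j)\|^2\le\mathcal C.\tag{12}
$$

For $\ell\in\{\ell_{j-1},\ell_j\}$, we have $|ht'(\theta_j)-\ell|\le Th^2$ and $\ell\ge T\sin^2h\ge Th^2/3$. Thus $(ht'(\theta_j))^2/\ell\le\ell+5Th^2$. For either choice of $\ell$, these terms sum to at most $T(1+13/m)$. Cauchy–Schwarz with (11) and (12) now yields

$$
h\sum_{j=1}^{m-1}\big\|\mathbb E[J'_{\theta_j}\mid J_{\theta_j}]\big\|\le2\sqrt{T(1+13/m)\,\mathcal C}.
$$

Lemma 3 proves (i).

**Part (ii).** We use the Maurey–Pisier rotation (Pisier, 1986). Take independent $U,V$ with laws proportional to $a\gamma,b\gamma$, and let $J_\theta=U\cos\theta+V\sin\theta$.

The pair $(J_\theta,J'_\theta)$ is a rotation of $(U,V)$, so its relative entropy with respect to $\gamma\otimes\gamma$ is at most $\log(1/Z')$. The chain rule and (6) give $\|\mathbb E[J'_\theta\mid J_\theta]\|^2\le2\log(1/Z')$, and they allow $D^2=C(d+\log(1/Z'))$. Lemma 3 with $m=d$ gives the cost bound.

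To sample the path given $J_\theta=x$, draw $G\sim\gamma$ and propose $(U,V)=(x\cos\theta-G\sin\theta,\ x\sin\theta+G\cos\theta)$. Accept if both coins show heads. As in (i), each step takes at most $1/Z'$ proposals in expectation. $\square$

### B.4 Proof of Proposition 5

We describe an even step. Odd steps are symmetric.

**(i)** Suppose $r_k\le2$ and $c_k\le2/\sqrt e$, as holds at $k=0$. The step replaces $r$ by $re^{(1-r)/2}\le2/\sqrt e$, and it multiplies $c$ by at most $\sqrt e$. Thus the same bounds hold with $r$ and $c$ exchanged, and induction proves (i).

**(ii)** Write $|\Pi_k|$ for the total mass of $\Pi_k$, and define

$$
\Phi_k=\int p_k\,d\nu_0+\int q_k\,d\nu_1-|\Pi_k|.
$$

Then $\Phi_0\ge-1$. Apply (5) with $F=\log(d\Pi_k/dR)$ and the coupling of $\nu_0,\nu_1$ given by (2). We have $\int\log w_i\,d\nu_i=H(\nu_i)+\log Z_i$ and $\log|\Pi_k|\le|\Pi_k|-1$. Therefore

$$
\Phi_k\le\frac{W^2}{4T}+2L-1\le\frac{4L}{T}-1.\tag{13}
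$$

Put $z=(1-r_k)/2\in[-1/2,1/2]$. Since $e^z-1\le z/(1-z)$ and $r_k=1-2z\ge0$,

$$
\Phi_{k+1}-\Phi_k=\int\big(z-r_k(e^z-1)\big)\,d\nu_0\ge\int\frac{z^2}{1-z}\,d\nu_0\ge\frac16\int(1-r_k)^2\,d\nu_0.
$$

Let $g_k=\int|r_k-1|\,d\nu_0$ for even $k$, and $g_k=\int|c_k-1|\,d\nu_1$ for odd $k$. Jensen's inequality and (13) give $\sum_{k<K}g_k^2\le24L/T$.

The map $r\mapsto re^{(1-r)/2}$ is increasing on $[0,2]$ and fixes $1$. It follows that $r_{k+1}$ lies between $r_k$ and $1$. The first term of $E_k$ thus decreases by exactly $\int|r_{k+1}-r_k|\,d\nu_0$. The second term increases by at most $\int|e^{z(x)}-1|\,d\Pi_k$, which is the same quantity. Hence $E_k$ is nonincreasing.

For each even $k<K$, we obtain $E_K\le E_{k+1}\le g_k+g_{k+1}$. Squaring and summing gives $(K/2)E_K^2\le48L/T$.

**(iii)** To sample with intensity $A_0(x,\cdot)$, draw a $\mathrm{Poisson}(1)$ number of points from $P_T(x,\cdot)$. Keep each point $y$ with probability $w_1(y)w_0(G)$, using a fresh $G\sim\gamma$. This takes two queries in expectation. The sampler for $B_0$ is symmetric.

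Given the level-$k$ samplers, we obtain a coin for $e^{-r_k(x)/2}$. Sample with intensity $A_k(x,\cdot)$, delete each point independently with probability $1/2$, and return heads if none remains.

An even step multiplies both $A_k(x,dy)$ and $B_k(y,dx)$ by $\sqrt e\,e^{-r_k(x)/2}$. To implement this, superpose two independent level-$k$ processes. Keep each point with probability $(\sqrt e/2)e^{-r_k(x)/2}$, using a separate coin flip for each point. Here $x$ is the argument of the sampler for $A$, and the sampled point for $B$. Superposition and independent thinning give exactly the required Poisson process.

By (i), the superposition has at most four points in expectation. A level-$(k+1)$ call therefore makes at most six level-$k$ calls in expectation. Taking the supremum of the expected query count over all arguments proves (iii) by induction. $\square$

### B.5 Proof of Lemma 6

**(i)** For $M\sim\mathrm{Poisson}(Nr)$, the identity $\mathbb E[Mf(M)]=Nr\,\mathbb Ef(1+M)$ gives

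$$
r\chi(r)=\mathbb E\frac{M}{\max(N,M)}\le1-e^{-Nr}.\tag{14}
$$

We have $\hat r(x)=\chi(r_K(x))\int\chi(c_K(y))A_K(x,dy)$. Since $\chi\le1$ and $r_K\le2$, it follows that $\hat r\le1-e^{-2N}$. The same holds for $\hat c$, and so $u\ge e^{-2N}$.

For $r\le2$,

$$
1-\chi(r)\le\frac{\mathbb E(1+M-N)_+}{N}\le|r-1|+\frac3{\sqrt N}.
$$

Both loads are at most two, so rounding removes mass at most $2E_K+12/\sqrt N$. Also $|\Pi_K|\ge1-E_K$. Proposition 5 gives $E_K\le\delta/6$, and hence $u\le3E_K+12/\sqrt N\le\delta$.

**(ii)** By (4), we may take

$$
a=w_0\,\chi(r_K)\prod_{k<K,\ k\text{ even}}e^{-r_k/2},\qquad
b=w_1\,\chi(c_K)\prod_{k<K,\ k\text{ odd}}e^{-c_k/2}.
$$

**(iii)** Superposing $N$ independent processes of intensity $A_K(x,\cdot)$ produces $M\sim\mathrm{Poisson}(Nr_K(x))$ points. Returning heads with probability $N/\max(N,1+M)$ is then a coin for $\chi(r_K(x))$. The coin for $\chi(c_K(y))$ is symmetric. Every factor of $a$ and $b$ now has a coin, and independent flips give coins for the products.

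For $\hat r(x)$, draw the same superposition. With probability $M/\max(N,M)$, choose one of its points $y$ uniformly; otherwise return tails. By (14), the chosen point has sub-probability law $\chi(r_K(x))A_K(x,dy)$. Return a flip of $\chi(c_K(y))$. The coin for $\hat c$ is symmetric.

Each coin makes $O(K+N)$ sampler calls at levels at most $K$. Since $N\le K$, it uses at most $e^{CK}$ expected queries. $\square$

### B.6 Proof of Theorem 1

**The output law.** The measure $\rho=\widehat\Pi/(1-u)$ is a bridge coupling with $Z=(1-u)e^{-K/2}$. Let $\nu_0'=(1-\hat r)\nu_0/u$ and $\nu_1'=(1-\hat c)\nu_1/u$. Then

$$
\nu_i=(1-u)\rho_i+u\nu_i'.\tag{15}
$$

Conditionally on heads, $X\sim\rho_0$ and $Y\sim\rho_1$. Conditionally on tails, $X\sim\nu_0'$ and $Y\sim\nu_1'$. Tails has probability $u$, so $Y\sim\nu_1$ exactly.

**The cost.** Our choice of $\delta$ gives $\log(e/\delta)\le3\log(e/T)$, and therefore

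$$
u\log(e/u)\le\delta\log(e/\delta)\le T^2.
$$

By (15) and $u\le1/2$, we have $H(\rho_i)\le L$ and $H(\nu_i')\le L+\log(1/u)\le L\log(e/u)$. Leaving the common mass in place and applying (7) gives

$$
W_2^2(\nu_i,\rho_i)\le u\,W_2^2(\nu_i',\rho_i)\le8LT^2.
$$

Both $W$ and $W_2(\rho_0,\rho_1)$ are at most $\sqrt{8L}$, and they differ by at most $2T\sqrt{8L}$. Their squares thus differ by at most $32TL$.

Letting $m\to\infty$ in Proposition 4(i) shows that $W_2^2(\rho_0,\rho_1)\le4T\mathcal C$. Together with (3), this gives

$$
W^2-32TL\le4T\mathcal C\le W^2+40TL.\tag{16}
$$

In particular, $\mathcal C\le12L/T$. For $m=\lceil d/T^3\rceil$, we get $(d+\mathcal C)/m\le13LT^2$. The conditional cost on heads is therefore at most

$$
\big(\sqrt{W^2+40TL}+CT\sqrt L\big)^2\le W^2+CTL.
$$

On tails, Proposition 4(ii) applies with $Z'=Z_0Z_1u^2\ge\varepsilon^2u^2$. Its contribution to the total cost is at most $CLu\log(e/u)\le CLT^2$. The total is at most $W^2+CTL$, which is at most $W^2+\eta L$ when $C_0$ is large enough.

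**The running time.** The expected number of coin flips is at most

$$
1+\frac{2m}{Z}+u\cdot\frac{2d}{Z'}\le1+4me^{K/2}+2d\,\varepsilon^{-2}e^{2N}\le d\,e^{CK}.
$$

Each flip uses fresh randomness and at most $e^{CK}$ expected queries, uniformly in its argument. Moreover,

$$
K=O\big(LT^{-5}\log^2(e/T)\big)=O(L/\eta^6).
$$

This proves the query bound. The expected number of sampler calls and proposals is also at most $de^{CK}$, and each takes $O(d)$ expected operations apart from its subcalls. $\square$

### B.7 Proof of Theorem 7

Use the functions $a,b$ from the algorithm. For $(U,V)\sim R$, let $z=a(U)b(V)$. Then

$$
Z=\mathbb Ez\ge z_0:=\tfrac12e^{-K/2},\qquad \mathcal C=\frac FZ-\log Z,\qquad F:=\mathbb E[z\log z].
$$

Draw $n$ independent pairs from $R$. For each pair, let $\hat z$ be the frequency of heads in $n$ flips of the product coin. Let $\widehat Z$ and $\widehat F$ be the averages of $\hat z$ and $\hat z\log\hat z$ over the pairs.

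Since $\int_0^1(1+\log z)^2\,dz=1$, the function $z\log z$ is $\frac12$-Hölder on $[0,1]$ with constant one. Hence $\mathbb E|\widehat Z-Z|$ and $\mathbb E|\widehat F-F|$ are at most $2n^{-1/4}$.

Take $n=\lceil Cz_0^{-8}\rceil$. By Markov's inequality, both errors are at most $z_0^2/10$ with probability at least $9/10$. On that event, $\widehat{\mathcal C}=\widehat F/\widehat Z-\log\widehat Z$ is within one of $\mathcal C$. By (16), the estimate $4T\widehat{\mathcal C}$ is within $44TL\le\eta L$ of $W^2$. (If $\widehat Z=0$, output zero.) The expected number of queries is $e^{O(K)}$. $\square$

### B.8 Proof of Theorem 8

Since $\gamma$ has full support, $\varphi$ is finite and locally Lipschitz on $\mathbb R^d$. Let $\psi(x)=\varphi(x)-|x|^2/2$. Then $\int|\nabla\psi|^2\,d\gamma=W^2\le2L$, and the Gaussian Poincaré inequality gives $\psi\in L^2(\gamma)$.

**A pointwise comparison.** We use the Monge–Ampère equation as in Cordero-Erausquin (2002). Since $d\nu_1/d\gamma\le e^L$, almost everywhere we have

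$$
\operatorname{tr}\nabla^2\psi\ge\log\det(I_d+\nabla^2\psi)\ge\langle x,\nabla\psi\rangle+\tfrac12|\nabla\psi|^2-L.
$$

Hence $\Delta\psi-\langle x,\nabla\psi\rangle\ge-L$ in the sense of distributions. Equivalently,

$$
-\int\langle\nabla f,\nabla\psi\rangle\,d\gamma\ge-L\int f\,d\gamma
$$

for every smooth, compactly supported $f\ge0$. By a cutoff, this extends to $f=dP_t(x,\cdot)/d\gamma$, which is bounded and has bounded gradient. For that choice it says $\partial_tP_t\psi(x)\ge-L$. As $P_t\psi\to\psi$ in $L^2(\gamma)$ when $t\to0$, integration and continuity give

$$
\psi\le P_t\psi+Lt\qquad\text{everywhere}.\tag{17}
$$

**Smoothness of $P_t\psi$.** Let $\Lambda=(P_t|\nabla\psi|^2)^{1/2}$, so that $\int\Lambda\,d\gamma\le\sqrt{2L}$. For $|v|^2\le t$, the chi-squared divergence of $P_t(x+v,\cdot)$ from $P_t(x,\cdot)$ is

$$
\exp\!\Big(\frac{|v|^2}{e^{2t}-1}\Big)-1\le\frac{|v|^2}{t}.
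$$

Since $\nabla P_t\psi=e^{-t}P_t\nabla\psi$, Cauchy–Schwarz gives $|\nabla P_t\psi(x+v)-\nabla P_t\psi(x)|\le\Lambda(x)|v|/\sqrt t$. Thus

$$
P_t\psi(x+v)\le P_t\psi(x)+\langle\nabla P_t\psi(x),v\rangle+\frac{\Lambda(x)|v|^2}{2\sqrt t}.\tag{18}
$$

**Nearly optimal couplings.** Let $\Gamma=\varphi(X)+\varphi^*(Y)-\langle X,Y\rangle\ge0$, where $\varphi^*$ is the convex conjugate. This gap vanishes for the optimal coupling, so $2\mathbb E\Gamma=\mathbb E|X-Y|^2-W^2\le g$. The Fenchel–Young inequality gives, for every $v$,

$$
\psi(X+v)\ge\psi(X)+\langle Y-X,v\rangle-\tfrac12|v|^2-\Gamma.
$$

Let $\mathcal E=Y-X-\nabla P_t\psi(X)$. Choose $v$ of length $\lambda\le\sqrt t$ in the direction of $\mathcal E$. Combining the last display with (17) and (18) yields

$$
\lambda|\mathcal E|\le\frac{\lambda^2}{2}+\frac{\lambda^2\Lambda(X)}{2\sqrt t}+\Gamma+Lt+P_t\psi(X)-\psi(X).
$$

The final difference has mean zero. Taking $t=g/L$ and $\lambda=\sqrt t\,g^{1/4}$, we obtain

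$$
\mathbb E|\mathcal E|\le\Big(\frac12+\frac1{\sqrt2}+2\Big)\sqrt L\,g^{1/4}\le\frac72\sqrt L\,g^{1/4}.
$$

The same bound, with the same $t$, applies to the optimal coupling $(X,\nabla\varphi(X))$. The triangle inequality proves the first claim. For the second, apply Theorem 1 with $\eta=g/L$ and $g=\zeta^4/(7^4L^2)$. $\square$

### B.9 Proofs of Propositions 9 and 10

**Parity.** If $X\notin S$, flip the sign of its coordinate of smallest magnitude. Up to null sets, this is a measure-preserving bijection from $S^c$ to $S$, so it defines a transport. Signs and magnitudes are independent, so its cost is $2\,\mathbb E\min_iX_i^2$. The tail bound $\mathbb P(|X_1|>z)\le e^{-z\sqrt{2/\pi}}$ gives $\mathbb E\min_iX_i^2\le\pi/d^2$.

In an online transport, $(Y_1,\dots,Y_{d-1})$ is independent of $X_d$ and determines the sign of $Y_d$. Whenever $X_d$ has the opposite sign, the squared distance is at least $X_d^2$. The cost is therefore at least $1/2$. $\square$

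**Halfspaces.** We follow the argument of Russo and Zou (2016). Draw $v$ uniformly from the unit sphere, and let $q$ be the resulting expected number of queries. Let $\mathcal T$ consist of $X$, the algorithm's randomness and the oracle's answers.

Given $X$ and the randomness, the possible answer strings are prefix-free. Hence the mutual information satisfies $I(v;\mathcal T)\le q\log2$. Since $\mathbb Ee^{\langle z,v\rangle}\le e^{|z|^2/(2d)}$, inequality (5) gives $\|\mathbb E[v\mid\mathcal T]\|^2\le2I(v;\mathcal T)/d$.

The vector $Y-X$ is determined by $\mathcal T$, and $Y$ is a Gaussian conditioned on the halfspace. Thus

$$
\sqrt{2/\pi}=\mathbb E\langle v,Y-X\rangle\le\sqrt{A}\,\sqrt{\frac{2q\log2}{d}}.
$$

This gives $q\ge d/(\pi A\log2)\ge d/(3A)$. $\square$
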